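# A short self-contained proof of the Neighbor-Joining guarantees for CRISPR-Cas9 lineage tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** CRISPR-Cas9 lineage tracing records cell ancestry in heritable edits. An et al. (2026) bounded the number of characters that suffice to recover an ultrametric binary tree of known height from corrected distances, assuming known parameters and no missing data. They then specialized the bound to Neighbor-Joining (NJ) under the CRISPR-Cas9 model. We prove both theorems from first principles, with the original constants. The general bound takes one inequality and the classical Hoeffding argument. The CRISPR-Cas9 bound also needs Atteson's theorem that NJ tolerates errors below half the shortest edge. Our main simplification is a proof of that theorem by two distance estimates and a majority count. We also show that NJ on uncorrected Hamming distances meets the same CRISPR-Cas9 bound without knowledge of the parameters. If the missing entries are independent of the edits and i.i.d. across characters, the bound grows by a factor of at most $2/\pi$, where $\pi$ is a lower bound on the probability that a character is observed in both cells of a pair.

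---

The cells of a tissue or tumor are related by a tree of divisions that can seldom be observed directly. CRISPR-Cas9 lineage tracing makes this tree accessible by writing random, heritable edits at designated sites (McKenna et al. 2016). A basic design question is how many sites are needed to recover the tree exactly. Wang et al. (2023) gave bounds for character-based algorithms. An et al. (2026) gave bounds for distance-based algorithms, including NJ (Saitou and Nei 1987), by adapting the distance-correction scheme of statistical phylogenetics (Atteson 1999; Erdős et al. 1999).

Such a guarantee has a statistical part, which shows that the estimated distances are accurate, and a combinatorial part, which shows that NJ succeeds on accurate distances. The second part is the harder one, and An et al. quote it from Atteson (1999). Elias and Lagergren (2009) simplified Atteson's proof, and Mihaescu et al. (2009) deduced his theorem from a result on quartets. Weller (2023) gave a short geometric proof that NJ is correct on exact tree distances, which does not treat errors.

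In this work, we prove both parts directly. When NJ compares two pairs of leaves, every other leaf contributes one term, which we call its vote. Given a wrong pair, we find a pair of true neighbors and a threshold such that most votes favor the true pair by more than the threshold, and no vote opposes it by as much. The wrong pair therefore loses.

We first state the model and the results, and then compare the argument with its predecessors. All proofs are in the Supplemental Texts at the end of this article.

## Methods

### Problem setup

We use the setting of An et al. (2026). Let $\mathcal T$ be a rooted binary tree with $n\ge2$ leaves, a root $r$ of degree one, and positive edge lengths. It is ultrametric of known height $h$, so every leaf is at distance $h$ from $r$. We write $d_{\mathcal T}$ for path length and $l_{\min}$ for the shortest edge length. Counting $r$ as one more leaf turns $\mathcal T$ into an unrooted binary tree, whose topology determines the rooted one.

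**Definition 1 (Characters and raw distances):**

A character is a continuous-time Markov chain run down $\mathcal T$, continuing independently in the two branches after each split. We observe $k$ i.i.d. characters $X^1,\dots,X^k$ at the leaves. Let $D$ be a symmetric function on pairs of states, zero on the diagonal, with values in $[0,c]$. Put

$$D_k(u,v)=\frac1k\sum_{i=1}^k D(X_u^i,X_v^i).$$

For $t\in[0,2h]$, let $f(t)$ be the expected value of $D$ at time $h$ for two copies of the chain that split at time $h-t/2$. Thus $\mathbb E D_k(u,v)=f(d_{\mathcal T}(u,v))$.

**Definition 2 (Corrected distances and minimum increment):**

Suppose that $f$ is continuous and strictly increasing, with $f(0)=0$. For leaves $u,v\neq r$, put

$$\hat d_k(u,v)=f^{-1}\big(\min\{D_k(u,v),f(2h)\}\big),\qquad \hat d_k(u,r)=\hat d_k(r,u)=h,$$

and put $\hat d_k(r,r)=0$. For $0<\tau\le2h$, put

$$\Delta(f,\tau,2h)=\min_{0\le t\le 2h-\tau}\,[f(t+\tau)-f(t)].$$

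**Definition 3 ($l_\infty$-radius):**

A distance-based algorithm has $l_\infty$-radius $R>0$ if it returns the topology of a weighted unrooted binary tree whenever every input distance is off by less than $R$ times that tree's shortest edge length.

**Definition 4 (Neighbor-Joining):**

Let $M$ be a real symmetric matrix with zero diagonal, indexed by a set $S$. Put

$$Q_S(u,v)=(|S|-2)M(u,v)-\sum_{x\in S}\big[M(u,x)+M(v,x)\big],$$

$$g_M(x;u,v)=\tfrac12\big[M(u,x)+M(v,x)-M(u,v)\big].$$

While $|S|>3$, NJ chooses distinct $u,v$ minimizing $Q_S$, breaking ties arbitrarily. It attaches them to a new vertex $z$, which replaces them in $S$, and sets $M(z,x)=g_M(x;u,v)$. The last three elements are attached to a common vertex. This is the standard formulation of Studier and Keppler (1988).

**Definition 5 (CRISPR-Cas9 model):**

The height is $h=1$, and each character starts in state $0$. It leaves that state at rate $\lambda>0$, moves to state $j\ge1$ with probability $q_j$, and never changes again. We put $q=\sum_jq_j^2$ and $D(x,y)=\mathbb 1\{x\ne y\}$.

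In an unrooted tree, an edge is *pendant* if it meets a leaf and *internal* otherwise. A *cherry* is a pair of leaves with a common neighbor.

### Overview of theoretical results

Theorems 1 and 2 are the theorems with those numbers in An et al. (2026). Theorem 1 holds for any algorithm with a given radius and is proved in Supplemental Text S1. Proposition 1 supplies the radius of NJ and is proved in Supplemental Text S2. Theorem 2 follows by bounding $f'$ from below, in Supplemental Text S3. Proposition 2, proved in Supplemental Text S4, is a further consequence that the two theorems do not need.

### Theoretical results

**Theorem 1 (Ultrametric reconstruction with known parameters; An et al. 2026):**

In the setting of Definitions 1 and 2, let $\mathcal A$ have $l_\infty$-radius $R$, and let $\delta\in(0,1]$. If

$$k\ge\frac{c^2\,(\ln n+\ln(1/\delta))}{\Delta(f,Rl_{\min},2h)^2},$$

then, with probability at least $1-\delta$, the tree $\mathcal A(\hat d_k)$ rooted at $r$ has the rooted topology of $\mathcal T$.

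The next statement shows that NJ has radius $1/2$. Allowing pendant edges of any sign lets its hypothesis pass directly through each step of the algorithm.

**Proposition 1 (Radius of Neighbor-Joining; Atteson 1999):**

Let $T$ be an unrooted binary tree with at least three leaves, real edge lengths, and path lengths $d$. Suppose that every internal edge has length at least $l>0$. If $|M(u,v)-d(u,v)|<l/2$ for all leaves $u,v$, then NJ run on $M$ returns the topology of $T$.

**Theorem 2 (CRISPR-Cas9 model with known parameters; An et al. 2026):**

In the CRISPR-Cas9 model,

$$f(t)=e^{-\lambda}\big[(1-q)e^{\lambda t/2}+2q-(1+q)e^{-\lambda t/2}\big].$$

This function is continuous and strictly increasing, and $f(0)=0$. Put

$$\kappa=\begin{cases}\lambda e^{-\lambda}\sqrt{1-q^2}, & \text{if } q<1 \text{ and } \frac1\lambda\ln\frac{1+q}{1-q}<2,\\[4pt] \frac\lambda2e^{-\lambda}\big[(1-q)e^{\lambda}+(1+q)e^{-\lambda}\big], & \text{otherwise.}\end{cases}$$

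If $\delta\in(0,1]$ and

$$k\ge\frac{4(\ln n+\ln(1/\delta))}{\kappa^2\,l_{\min}^2},\tag{1}$$

then, with probability at least $1-\delta$, the NJ tree of $\hat d_k$ rooted at $r$ has the rooted topology of $\mathcal T$.

Substituting the two values of $\kappa$ in (1) gives exactly the two bounds stated by An et al.

**Proposition 2 (Unknown parameters and missing data):**

In the CRISPR-Cas9 model, suppose that the pattern of missing entries is independent of the characters' states and i.i.d. across characters. Suppose also that, for each pair of leaves, a character is observed at both with probability at least $\pi>0$. Let $H(u,v)$ be the fraction of jointly observed characters at which $u$ and $v$ differ, or $0$ if none is jointly observed. Set $H(u,r)=H(r,u)=1$ and $H(r,r)=0$. If $\delta\in(0,1]$ and

$$k\ge\frac{8(\ln n+\ln(1/\delta))}{\pi\,\kappa^2\,l_{\min}^2},$$

then, with probability at least $1-\delta$, the NJ tree of $H$ rooted at $r$ has the rooted topology of $\mathcal T$. If no data are missing, (1) suffices.

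**Remark 1:**

Computing $H$ requires neither $\lambda$ nor $q$. If each entry is missing with probability $p_{\rm missing}<1$, and missingness at any two leaves is nonnegatively correlated, we may take $\pi=(1-p_{\rm missing})^2$. For fixed $\lambda,q,\delta$, this gives the order $\log n/((1-p_{\rm missing})^2l_{\min}^2)$ that An et al. obtain by estimating the parameters. Proposition 2 concerns a different input to NJ from theirs. Its underlying idea, that distances need no correction under a molecular clock, is well known (Rzhetsky and Sitnikova 1996; Dasarathy et al. 2015).

## Discussion

We have proved Theorems 1 and 2 at full strength without assuming any earlier result on tree reconstruction. For Theorem 1 alone, the gain is modest. The single line (3) below takes the place of the minimum increment lemma and the intermediate proposition of An et al., but concentration followed by a union bound is the classical scheme (Atteson 1999; Erdős et al. 1999). We describe the proof of An et al. from their main text. Their supplement was not available to us, and we do not claim to reproduce the theorems stated only there.

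The larger gain is in Proposition 1, on which Theorem 2 rests. The simplest earlier proof we know is that of Elias and Lagergren (2009). It expands the selection criterion over the edges of the tree, compares the coefficients of the different kinds of edges, and bounds the total error separately. Pairs that meet a cherry are handled by a further result, the visibility lemma. Mihaescu et al. (2009) introduce two quartet conditions, show that each survives a joining step, and compare pairs through identities between quartet weights. The proof below needs neither an edge expansion nor quartets. It measures distances from the vertex next to a cherry's common neighbor, and the two resulting estimates, (5) and (6), settle every pair.

Several ingredients are inherited. Comparing a wrong pair with a cherry on the smaller side of the tree goes back to the consistency proof of Studier and Keppler (1988), and Atteson (1999) used it for perturbed distances. Mihaescu et al. (2009) also reach a sum over leaves, in which they match leaves of the smaller side with leaves of the larger. They also allow negative pendant edges. Reading the criterion through distances from leaves to a path is the viewpoint of Weller (2023), who credits a similar approach to Vach and Degens (1991). Our contribution is the pair of estimates (5) and (6), which carries this viewpoint to the full radius $1/2$.

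## Supplemental Text S1: Proof of Theorem 1

We use the inequality of Hoeffding (1963): the mean $\bar Z$ of $k$ i.i.d. copies of a variable $Z\in[0,c]$ satisfies

$$\mathbb P(|\bar Z-\mathbb EZ|\ge\varepsilon)\le2e^{-2k\varepsilon^2/c^2}\qquad(\varepsilon>0).\tag{2}$$

(For completeness, $\psi(y)=\ln\mathbb Ee^{y(Z-\mathbb EZ)}$ has $\psi(0)=\psi'(0)=0$. Also $\psi''(y)\le c^2/4$, because it is the variance of a distribution on $[0,c]$. Hence $\psi(y)\le y^2c^2/8$, and Markov's inequality for $e^{yk(\bar Z-\mathbb EZ)}$ with $y=\pm4\varepsilon/c^2$ gives (2).)

Write $\Delta=\Delta(f,Rl_{\min},2h)$. Fix distinct leaves $u,v\ne r$, and put $t=d_{\mathcal T}(u,v)$ and $s=\hat d_k(u,v)$. Both lie in $[0,2h]$. If $|s-t|\ge Rl_{\min}$, then

$$\Delta\le|f(s)-f(t)|\le|D_k(u,v)-f(t)|.\tag{3}$$

The first inequality holds because $f$ is increasing. The second holds because $f(s)=\min\{D_k(u,v),f(2h)\}$ and $f(t)\le f(2h)$.

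By (2), this event has probability at most $2e^{-2k\Delta^2/c^2}\le2\delta^2/n^2$. There are fewer than $n^2/2$ pairs, and the distances to $r$ are exact. So, with probability at least $1-\delta^2\ge1-\delta$, all errors are below $Rl_{\min}$ and $\mathcal A$ returns the correct tree. ∎

## Supplemental Text S2: Proof of Proposition 1

We use induction on the size of the leaf set $L$. Three leaves admit only one topology, so let $|L|\ge4$.

**NJ selects a cherry.** Let $i,j$ be distinct leaves that do not form a cherry. The path $P$ between them contains an internal edge $e$, which splits $L$ into $A\ni i$ and $B\ni j$. By symmetry, assume $|A|\le|B|$. Let $p$ be an internal vertex on the $A$ side that is farthest from $e$. Two of its neighbors form a cherry $a,b\in A$. Call the third neighbor $w$, and put $K=d(w,P)$. We show that $Q_L(i,j)>Q_L(a,b)$.

```
      a   b
       \ /
        p
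        |
        w
        :  K
  i ----+------[ e ]---------- j      (the path P)
      side A           side B
```

**Supplemental Figure S1.** The configuration when $i\notin\{a,b\}$. The distance $K$ may be zero.

On the set $W=\{i,j,a,b\}$ the two pairs tie. Indeed, $Q_W(i,j)$ and $Q_W(a,b)$ both equal minus the sum of the three distances if $|W|=3$, and minus the sum of the four distances between the pairs if $|W|=4$. Adding a leaf $x$ to $S$ changes $Q_S(u,v)$ by $-2g_M(x;u,v)$. Therefore

$$Q_L(i,j)-Q_L(a,b)=2\sum_{x\in L\setminus W}V_M(x),\qquad V_M(x)=g_M(x;a,b)-g_M(x;i,j).\tag{4}$$

We call $V_M(x)$ the vote of $x$.

For the true distances, $g_d(x;u,v)$ is the length of the path joining $x$ to the $u$–$v$ path. Its only pendant edge is that of $x$, which cancels in $V_d(x)$. In estimating $V_d$ we may thus take all lengths positive. Since $pw$ is an internal edge,

$$V_d(x)=d(x,p)-d(x,P)\ge l+d(x,w)-d(x,P).$$

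The triangle inequality $d(x,P)\le d(x,w)+K$ now gives

$$V_d(x)\ge l-K\qquad\text{for all }x\in L\setminus W.\tag{5}$$

*If $i\in\{a,b\}$,* then $P$ passes through $w$, so $K=0$. The entry $M(i,x)$ cancels in $V_M(x)$, leaving four entries with coefficients $\pm\frac12$. Hence $|V_M(x)-V_d(x)|<l$, and by (5) all $|L|-3\ge1$ votes are positive.

*Otherwise,* $A\ne\{a,b\}$, so $pw\neq e$ and $w$ lies on the $A$ side. The path from $w$ to any $x\in B$ then crosses the edge $e$ of $P$. Hence $d(x,w)\ge K+l+d(x,P)$, and

$$V_d(x)\ge2l+K\qquad\text{for all }x\in B\setminus W.\tag{6}$$

A vote involves six entries, so $|V_M(x)-V_d(x)|<3l/2$. By (6), the $|B|-1$ votes from $B$ each exceed $K+l/2$. By (5), the $|A|-3$ votes from $A$ each exceed $-(K+l/2)$. As $|A|\le|B|$, the total is positive.

In both cases (4) is positive, so NJ does not select $i,j$.

**Joining a cherry preserves the hypothesis.** Suppose that NJ selects the cherry $u,v$. Delete these two leaves, name their common neighbor $z$, and add $\frac12[d(u,v)-M(u,v)]$ to the now pendant edge of $z$. In the new tree, the distance from $z$ to another leaf $x$ is

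$$\tfrac12\big[d(u,x)+d(v,x)-M(u,v)\big].$$

The error in $M(z,x)=g_M(x;u,v)$ is therefore the average of two old errors, and is below $l/2$ in absolute value. The other errors and the remaining internal edges are unchanged. By induction NJ recovers the smaller tree, and attaching $u,v$ to $z$ gives $T$. ∎

## Supplemental Text S3: Proof of Theorem 2

Put $\sigma=e^{-\lambda t/2}$. Two copies of the chain that split at time $1-t/2$ can differ only if they are unedited at the split, which has probability $e^{-\lambda}/\sigma$. They then differ precisely when just one is edited, or both are edited to different states. Thus

$$f(t)=\frac{e^{-\lambda}}{\sigma}\big[2\sigma(1-\sigma)+(1-q)(1-\sigma)^2\big]=e^{-\lambda}\Big[\frac{1-q}{\sigma}+2q-(1+q)\sigma\Big].$$

This is the stated formula. It gives $f(0)=0$ and

$$f'(t)=\frac\lambda2e^{-\lambda}\Big[\frac{1-q}\sigma+(1+q)\sigma\Big],\qquad f''(t)=\frac{\lambda^2}4e^{-\lambda}\Big[\frac{1-q}\sigma-(1+q)\sigma\Big].$$

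In the first case of the definition of $\kappa$, the inequality of arithmetic and geometric means gives $f'\ge\kappa$. In the second case $(1-q)e^{2\lambda}\le1+q$, so $f''\le0$ on $[0,2]$ and $f'\ge f'(2)=\kappa$.

In both cases $\kappa>0$. Hence $f$ is strictly increasing and $\Delta(f,l_{\min}/2,2)\ge\kappa l_{\min}/2$. Apply Theorem 1 with $c=h=1$ and, by Proposition 1, $R=1/2$. ∎

## Supplemental Text S4: Proof of Proposition 2

Measure heights upward from the leaves. Keep $r$ at height $1$, and move every other vertex from its height $y$ to height $f(2y)/2$. The topology is unchanged, and two leaves formerly at distance $t$ are now at distance $f(t)$. Since $f'\ge\kappa$, every internal edge now has length at least $\kappa l_{\min}$. By Proposition 1, NJ succeeds if

$$|H(u,v)-f(d_{\mathcal T}(u,v))|<\varepsilon:=\kappa l_{\min}/2\qquad\text{for all distinct leaves }u,v\ne r.$$

Fix a pair, and let $N$ be its number of jointly observed characters. Conditionally on the missing pattern, (2) bounds the probability that this pair fails by $2e^{-2N\varepsilon^2}$. The bound holds trivially when $N=0$.

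With no missing data, $N=k$, and (1) makes this probability at most $2\delta^2/n^2$. In general, $N$ is binomial with $k$ trials and success probability at least $\pi$. Since $2\kappa\le f(2)\le1$ and $l_{\min}\le1$, we have $\varepsilon\le1/4$, so $1-e^{-2\varepsilon^2}\ge\varepsilon^2$. Hence

$$2\,\mathbb Ee^{-2N\varepsilon^2}\le2\big[1-\pi(1-e^{-2\varepsilon^2})\big]^k\le2e^{-k\pi\varepsilon^2}\le2\delta^2/n^2.$$

Summing over the fewer than $n^2/2$ pairs bounds the failure probability by $\delta^2\le\delta$. ∎
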